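# A Rational-Slope Theorem for Growing Offsets in Single-Head Sinusoidal Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a positional attention head follow a target that is neither a fixed offset nor a fixed position? Han, Chai and Wang derive the usual relative/absolute taxonomy for translation-invariant kernels with a strict global maximizer and for clamped learned-absolute encodings. A sinusoidal encoding supports many other kernels, and we determine which growing offsets they can follow. Our main result is a **rational-slope characterization**. A target with bounded steps and growing offset is followed by some sinusoidal kernel exactly when it switches, by a trigonometric rule, among finitely many parallel lines of rational slope. Thus three frequencies suffice to attend from $i$ to $\lfloor i/2\rfloor$ at every length. On $\lfloor i/\sqrt2\rfloor$ and $\lfloor\sqrt i\rfloor$, accuracy tends to zero for all frequencies and weights, even if queries and keys are computed by ReLU networks. The target $\lfloor pi/q\rfloor$ takes $\Theta(\sqrt q+q/p)$ frequencies. For the standard encoding the answer depends on the arithmetic of the base: $10000$ admits no slope strictly between $0$ and $1$, while $65536$ does.

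## 1 Introduction

Length generalization in a positional head is usually described by a short taxonomy. Relative encodings hold a fixed offset, absolute encodings hold a fixed position, and growing offsets are out of reach. Han et al. (2026) make this precise by asking whether an encoding's kernel family contains a kernel whose masked argmax hits the target on a fraction $\alpha_L\to1$ of the rows.

For sinusoidal encodings, their negative result covers kernels that depend only on $i-j$ and have a strict global maximizer. With $m$ frequencies, the translation-invariant kernels account for $2m$ of the $4m^2$ parameters in $\varphi(i)^\top W\varphi(j)$. **We ask which growing offsets the full family can follow.**

**An example.** Let $t(i)=\lfloor i/2\rfloor$, the parent map of a binary heap. Both its position and its offset grow. Put $x=(2i-4j-1)/8$ and
$$
K(i,j)=4\cos\tfrac18\,\cos x-\cos 2x=\text{const}-2\left(\cos x-\cos\tfrac18\right)^2 .
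$$
This is a bilinear kernel in the frequencies $1,\frac12,\frac14$. Since $\pi$ is irrational, the square vanishes exactly when $i-2j\in\{0,1\}$. The head is therefore correct on every row, and $\alpha_L=1$ at every length.

One might expect a richer encoding to do the same for $\lfloor i/\sqrt2\rfloor$. We prove that no finite set of frequencies does.

**Contributions.**

1. **A structure theorem.** In every sufficiently late square of the attention grid, the argmax pattern of a sinusoidal head lies on a bounded number of lines of rational slope (Theorem 1).
2. **A characterization.** We determine the growing offsets with bounded steps that can be followed, and give the corresponding criterion for $\alpha_L\to1$ (Theorem 2). There is no assumption on the frequencies or on the maximizers of the kernel.
3. **Cost and choice of base.** We find the number of frequencies needed for $\lfloor pi/q\rfloor$ up to a constant factor (Theorem 3). We also show that whether the taxonomy is complete depends on the base (Theorem 4).

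**Organization.** §2 reviews earlier work and §§3–4 define the objects. §5 gives the results, §6 tests their hypotheses on explicit kernels, and §7 lists limitations. The longer proofs are in Appendix A.

## 2 Related Work

**Positional heads.** Sinusoidal and rotary encodings are due to Vaswani et al. (2017) and Su et al. (2024). Barbero et al. (2025) construct diagonal and previous-token rotary heads. Singh et al. (2026) study which kernel training selects for a fixed offset. Vertical and diagonal lines are common in trained attention maps (Jiang et al., 2024), and Cheng et al. (2026) explain the diagonal ones through the rotary encoding. These works concern slopes $0$ and $1$.

**Expressivity.** Jerad et al. (2026) characterize fixed-precision transformers with periodic encodings. Li et al. (2026) determine the regular languages recognized with arbitrary rotary frequencies. They use the orbit closure of the rotation and its connectedness for algebraic frequencies, as we do. Both papers classify languages rather than the positions a head selects.

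**Arithmetic tools.** We use the bound of Evertse, Schlickewei and Schmidt (2002) on linear equations in multiplicative groups. The passage from such equations to finite unions of cosets goes back to Laurent (1984). Van den Dries and Günaydın (2006) and Belegradek and Zilber (2008) apply it to semialgebraic conditions on dense multiplicative groups. The first step of our proof of Theorem 1 is this standard argument. Those results do not involve the order on exponents that a causal mask imposes. Our switching rules are toric words in the sense of Berthé et al. (2025).

**Positioning.** The closest results are those of Han et al. (2026).

| Result | Kernels | Conclusion |
|---|---|---|
| Han et al., Theorem 2 | relative, with a strict global maximizer | only fixed offsets |
| Han et al., Proposition 3 | sinusoidal, within that class | fixed offsets exist; copy and reverse fail |
| Theorem 2 below | all sinusoidal kernels | among growing offsets with bounded steps, exactly the switched lines of rational slope |

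## 3 Setup

Fix real frequencies $\theta_1,\dots,\theta_m$ and let $\varphi(i)=(\cos\theta_ki,\sin\theta_ki)_{k\le m}$. A zero frequency supplies a constant feature. Write $\iota=\sqrt{-1}$, and identify $\varphi(i)$ with $g^i$, where $g=(e^{\iota\theta_k})_k$.

Let $G$ be the closure of $\{g^i\}$. It is a compact group and a real algebraic set, and every tail of $(g^i)_{i\ge0}$ is dense in it. Let $d$ be its number of components. Its identity component $G_0$ is a torus in which $h=g^d$ generates a dense subgroup. Hence $\chi(h)$ is not a root of unity for any nontrivial character $\chi$ of $G_0$.

**Heads.** A *bilinear head* has kernel $K(i,j)=\varphi(i)^\top W\varphi(j)$. As the frequencies vary, these kernels are exactly the real trigonometric polynomials in $(i,j)$, with arbitrary real frequencies. They include all rotary kernels.

More generally, a *head* has $K(i,j)=F(g^i,g^j)$, where $F:G^2\to\mathbb R$ is continuous and semialgebraic. This allows queries and keys computed by position-wise ReLU networks and layer normalization.

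We use two standard facts (Bochnak et al., 1998). First, projections of semialgebraic sets are semialgebraic (Tarski–Seidenberg). Second, on each component of $G^2$, a semialgebraic set with empty interior lies in the zero set of a polynomial that does not vanish identically on that component. In particular, such a set has Haar measure zero.

**Targets.** A *target* is an integer function with $0\le t(i)\le i$. It has *bounded steps* if $\sup_i|t(i+1)-t(i)|<\infty$, and *growing offset* if $i-t(i)\to\infty$.

Our targets do not depend on the total length $L$. The copy and reverse targets of Han et al. do, and every row's target changes between $L$ and $L+2$. That alone prevents $\alpha_L\to1$ for any fixed kernel.

## 4 The Pointer Map and $\alpha_L$

The *pointer* $\tau(i)$ is the unique maximizer of $K(i,\cdot)$ on $\{0,\dots,i\}$. It is undefined if there is a tie. Row $i$ is *correct* if $\tau(i)=t(i)$. As in Han et al., $\alpha_L$ is the fraction of correct rows in $[L_0,L)$, for a fixed $L_0$. The head *follows* $t$ if all but finitely many rows are correct.

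The *reflection* $K(i,i-j)$ is again a head, with pointer $i-\tau(i)$. It is a trigonometric polynomial if $K$ is.

**Lemma 1.** *Let $\Gamma=\{(x,y):F(x,y)=\max_{y'\in G}F(x,y')\}$, and let $Z$ be its boundary in $G^2$.*

*(a) $Z$ is closed and semialgebraic, has empty interior, and contains every limit point of $(g^i,g^{\tau(i)})$ as $i\to\infty$.*

*(b) For a bilinear head, let $D(i,j)$ be the derivative of $F$ at $(g^i,g^j)$ in its second argument, along a direction $v$ tangent to $G_0$. Then*
$$
D(i,j)=\sum_{\omega,\nu\in\{\pm\theta_k\}}a_{\omega\nu}e^{\iota(\omega i+\nu j)},\qquad D(i,\tau(i))\to0 .
$$
*If $\tau$ is defined infinitely often, every basis of directions contains a $v$ with $D\not\equiv0$.*

*Proof.* (a) The first three properties hold because $\Gamma$ is closed and semialgebraic. A limit point $(x,y)$ satisfies $F(x,y)\ge F(x,g^j)$ for all $j\ge0$, so it lies in $\Gamma$. Suppose it had a neighborhood $U\times V\subset\Gamma$. Choose $j_1\ne j_2$ with $g^{j_1},g^{j_2}\in V$. These two keys tie for the maximum on every large row with $g^i\in U$, a contradiction.

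(b) The derivative vanishes on $\Gamma$, so (a) gives the limit. If $D\equiv0$ for a whole basis, then $K(i,j+d)=K(i,j)$, and every row $i\ge2d$ has a tie. ∎

## 5 Theory

The results concern targets of the form
$$
t(i)=\rho i+\operatorname*{arg\,max}_{c\in E}u_c(i). \tag{1}
$$
Here $\rho\in\mathbb Q\cap[0,1]$, the set $E\subset\mathbb Q$ is finite, and the $u_c$ are real trigonometric polynomials. We say that (1) holds at a row only if its maximizer is unique. Fixed offsets, fixed positions and $\lfloor pi/q\rfloor$ all have this form.

**Proposition 1 (Sufficiency).** *Given $\rho$, $E$ and $(u_c)$, some bilinear head is correct on every row where (1) holds.*

*Proof.* The elements of $E$ are distinct modulo $2\pi$. Put
$$
B_c(y)=\prod_{c'\ne c}\frac{1-\cos(y-c')}{1-\cos(c-c')},\qquad
P_c(y)=B_c(y)\bigl(1-B_c'(c)\sin(y-c)\bigr).
$$
The function $f_i=\sum_cu_c(i)P_c$ has $f_i(c)=u_c(i)$ and $f_i'(c)=0$ for each $c\in E$. Its second derivative is bounded uniformly in $i$. Writing $r(y)$ for the distance from $y$ to $E+2\pi\mathbb Z$, we get
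$$
f_i(y)\le\max_cu_c(i)+O(r(y)^2).
$$
The product $V(y)=\prod_c(1-\cos(y-c))$ is at least a positive multiple of $r(y)^2$. So for a large constant $A$, we have $f_i(y)-AV(y)<\max_cu_c(i)$ whenever $r(y)>0$. Take
$$
K(i,j)=f_i(j-\rho i)-AV(j-\rho i).
$$
Since $j-\rho i$ is rational, it lies in $E+2\pi\mathbb Z$ only if it lies in $E$. The key given by (1) is therefore the unique maximizer. ∎

The converse starts from a statement that involves no target.

**Theorem 1 (Line structure).** *For every head there are an integer $C$ and a finite set $\Sigma\subset\mathbb Q$ with the following property. For each $R$, in every $R\times R$ square whose rows are large enough in terms of $R$, the points $(i,\tau(i))$ lie on at most $C$ lines with slopes in $\Sigma$.*

*Proof sketch (full proof in App. A.1).* By Lemma 1, a pattern that recurs in arbitrarily late squares solves an exponential equation exactly in the limit. The solutions of that equation lie on a bounded number of lines, whatever its coefficients. ∎

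**Corollary 1 (Vanishing accuracy).** *Every head has $\alpha_L\to0$ on each of the following targets:*

*(a) $t(i)=\beta i+O(1)$, with $\beta$ irrational;*

*(b) $\lfloor i^\gamma\rfloor$ and $i-\lfloor i^\gamma\rfloor$, with $0<\gamma<1$.*

*Proof.* (a) A line with slope in $\Sigma$ meets the graph of $t$ in $O(1)$ points. Any $R$ sufficiently late consecutive rows thus include $O(1)$ correct rows, with a bound independent of $R$. Let $R\to\infty$.

(b) By reflection it suffices to treat $t(i)=\lfloor i^\gamma\rfloor$. The block on which $t=n$ has length $(n+1)^{1/\gamma}-n^{1/\gamma}+O(1)$, and the main term increases with $n$. For characters $\chi,\psi$ of $G$, consider $\sum_{i<L}\chi(g)^i\psi(g)^{t(i)}$. If $\chi\ne1$, each block contributes $O(1)$. If $\chi=1\ne\psi$, summation by parts gives $O(L^\gamma+L^{1-\gamma})$. Hence $(g^i,g^{t(i)})$ is equidistributed in $G^2$. Along the correct rows it approaches the closed null set $Z$, so those rows have density zero. ∎

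**Theorem 2 (Rational-slope characterization).** *Let $t$ have bounded steps.*

*(a) Suppose $i-t(i)\to\infty$ or $t(i)\to\infty$. Then some bilinear head follows $t$ if and only if $t$ has the form (1) on all but finitely many rows.*

*(b) Suppose $t(i)/i$ converges. Then some bilinear head has $\alpha_L\to1$ if and only if $t$ has the form (1) on a set of density one.*

*In either case, success by a general head still forces $t(i)=\rho i+O(1)$, with $\rho$ rational, on a cofinite or density-one set of rows respectively.*

Part (a) covers, in particular, every nondecreasing target with bounded steps.

*Proof sketch (full proof in Apps. A.2–A.4).* Sufficiency is Proposition 1. For necessity, compare two long windows of rows. By Theorem 1, each is won by boundedly many lines. The competition among those lines has nearly the same statistics in both windows. So a line that often wins in one window must also win in the other, unless the causal mask hides a competitor. This prevents the slope from changing and the intercept from drifting. ∎

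Rational slopes are all available, but their cost grows with the denominator.

**Theorem 3 (Number of frequencies).** *Let $0<p<q$ be coprime, let $t(i)=\lfloor pi/q\rfloor$, and put $\mu=\max(\sqrt q,\,q/p)$. Every bilinear head with $\alpha_L\to1$ has more than $\mu/2$ frequencies. Some bilinear head with at most $2\mu+6$ frequencies is correct on every row.*

The proof is in App. A.5. For example, slope $1/q$ costs $\Theta(q)$ frequencies, while slope $1-1/q$ costs $\Theta(\sqrt q)$.

We next fix the frequencies to be the standard ones.

**Theorem 4 (Dependence on the base).** *Use the frequencies $b^{-k/m}$, $0\le k<m$, for an integer $b\ge2$, with or without a constant feature. In (a) and (b), suppose that $t$ has bounded steps, that $t(i)/i$ converges, and that a bilinear head has $\alpha_L\to1$.*

*(a) If $b$ is not a perfect power, then on a set of density one, $t$ is a fixed offset or a fixed position.*

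*(b) If $b=10^4$, then on a set of density one, $t$ has bounded offset or bounded position.*

*(c) If $b=2^{16}$ and $16\mid m$, some bilinear head is correct on every row for $t(i)=\lfloor i/2\rfloor$.*

Part (c) is the example in §1, since these frequencies include $1,\frac12,\frac14$. Parts (a) and (b) are proved in App. A.6, together with the following finite-length consequence.

**Corollary 2 (Failure at a finite length).** *For $b=10^4$, any $m$ and any real $0<\beta<1$, there is an $L^*$ such that no $W$ is correct for $\lfloor\beta i\rfloor$ on all rows below $L^*$.*

Han et al. distinguish failures of selection from the absence of any realizing kernel. Corollary 2 is of the second kind, so no training rule can repair it.

## 6 Explicit kernels at the boundary of the theory

**Switching occurs.** Take $\rho=1$, $E=\{-1,-2\}$ and $u_{-2}=0$ in (1). The choice $u_{-1}(i)=\cos\pi i$ gives the parity offset, on which the relative kernels of Han et al. have limiting accuracy at most $1/2$. The choice $u_{-1}(i)=\cos i$ gives an aperiodic offset. Proposition 1 gives heads that follow both.

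**Bounded steps are needed.** Let $\theta/2\pi$ be irrational, with continued-fraction denominators $q_n$. For $K(i,j)=\cos\theta(j+1)$, the best-approximation property makes $\tau(i)+1$ the largest $q_n\le i+1$. This pointer tends to infinity and is constant on arbitrarily long intervals, so it is not of the form (1).

**The limit in Theorem 2(b) is needed for general heads.** Choose $\theta$ with $q_{n+1}/q_n\to\infty$, and set
$$
K(i,j)=\max\{\cos\theta(j+1),\ \cos\theta(2i-j+1)\}.
$$
When $q_n\le2i+1<q_{n+1}$, the pointer is $\min(2i+1-q_n,\,q_n-1)$. Its running maximum $t$ has steps at most $2$. It differs from $\tau$ only on $O(q_{n-1})$ rows near each $q_n/2$, so $\alpha_L\to1$. Yet $t$ alternates forever between slopes $0$ and $2$.

**Smoothness cannot replace semialgebraicity.** Let $\gamma=(\sqrt5-1)/2$, use the single frequency $2\pi\gamma$, and let $x$ be the fractional part of $\gamma i$. Since $\gamma^2=1-\gamma$, we have $\gamma\lfloor\gamma i\rfloor\equiv-(1+\gamma)x\pmod 1$. Let $w$ be smooth, positive on $(0,1)$ and flat at both ends. Then
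$$
K(i,j)=w(x)\cos2\pi\bigl(\gamma j+(1+\gamma)x\bigr)
$$
has pointer $\lfloor\gamma i\rfloor$, and its query is a $C^\infty$ function of $\varphi(i)$. By Corollary 1, every ReLU approximation of this query has accuracy tending to zero.

## 7 Limitations

1. **Exact realizability.** We use real arithmetic and require only positive margins, which shrink with length. Theorem 4 concerns the exact frequencies, not their floating-point roundings. We make no claim about what training selects, and report no experiments.
2. **One positional head.** Token content, earlier attention layers and activations such as GELU lie outside the model.
3. **Unclassified targets.** Theorem 2 excludes unbounded steps. It also excludes targets for which both $t(i)$ and $i-t(i)$ have bounded subsequences.
4. **Thresholds.** The row thresholds in Theorem 1 and Corollary 2 come from compactness and are not explicit.

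## 8 Conclusion

Fixed positions and fixed offsets are the cases $\rho=0$ and $\rho=1$ of a family indexed by rational slopes. With trigonometric switching, this family contains every growing offset with bounded steps that a bilinear sinusoidal head can follow. The intermediate slopes require arithmetic relations among the frequencies, which base $65536$ supplies and base $10000$ does not.

## A Full proofs

### A.1 Theorem 1 (Line structure)

We use Theorem 1.1 of Evertse et al. (2002):

> Let $a_1,\dots,a_n\in\mathbb C^*$. In a subgroup of $(\mathbb C^*)^n$ of rank $r$, the equation $\sum_s a_sx_s=1$ has at most $\exp((6n)^{3n}(r+1))$ solutions with no vanishing nonempty subsum.

The only other input is that the limit points of $(g^i,g^{\tau(i)})$ lie in a semialgebraic set $Z$ with empty interior.

**Step 1: exact solutions.** For $z=(x,y)\in G^2$, let
$$
S_z=\{(a,b)\in\mathbb Z^2:(xg^a,yg^b)\in Z\}.
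$$
Fix a residue class $(a,b)=(a_0+dk,\,b_0+dl)$. Its points lie in one component of $G^2$. Take a polynomial that vanishes on the part of $Z$ in that component, but not on the whole component. Expanding its translate in characters shows that every point of $S_z$ in the class satisfies
$$
\sum_sc_s\,\chi_s(h)^k\psi_s(h)^l=0 .
$$
The sum is nonempty and every $c_s\ne0$. The pairs $(\chi_s,\psi_s)$ are distinct characters of $G_0^2$, drawn from a finite list independent of $z$.

Each solution has a minimal vanishing subsum, with at least two terms. Fix such a subsum and divide by one of its terms, $s_0$. The vector
$$
u(k,l)=\bigl((\chi_s/\chi_{s_0})(h)^k\,(\psi_s/\psi_{s_0})(h)^l\bigr)_{s\ne s_0}
$$
then solves an equation of the cited form, with no vanishing subsum, in a group of rank at most $2$. So it takes boundedly many values.

The kernel of the homomorphism $u$ has rank at most $1$. Otherwise $(\chi_s/\chi_{s_0})(h)$ and $(\psi_s/\psi_{s_0})(h)$ would both be roots of unity, and the two characters would coincide. Only finitely many such kernels occur as $z$ varies.

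Hence there are $C$ and a finite $\Sigma\subset\mathbb Q$, independent of $z$, such that $S_z$ is covered by at most $C$ sets, each a single row or a line with slope in $\Sigma$. Enlarge $\Sigma$ to contain $0$ and $1$.

**Step 2: compactness.** Suppose the theorem fails for some $R$. Then there are squares with corners $(i_n,j_n)$ and $i_n\to\infty$ whose pointer patterns cannot be covered. Pass to a subsequence on which the pattern relative to the corner is a fixed set $P$, and $(g^{i_n},g^{j_n})\to z$. Then $P\subset S_z$.

The set $P$ has at most one point in each row. Each row in the cover from Step 1 can therefore be replaced by a line of slope $0$. This covers $P$ by $C$ lines, a contradiction. ∎

### A.2 Comparing windows

A *window* is an interval of rows. *Late* means beyond a threshold that may depend on the constants already chosen. From now on a *line* $\ell$ has slope in $\Sigma$ and passes through a point of $\mathbb Z^2$. It is *visible* at row $i$ if $0\le\ell(i)\le i$, and it *wins* that row if $\tau(i)=\ell(i)$. Let $Q$ be a common denominator of $\Sigma$, and let $\Delta$ be the least gap between its elements.

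**Lemma 2 (Uniform equidistribution).** *Let $X\subset G_0$ range over the sets defined by sign conditions on a bounded number of polynomials of bounded degree. As $R\to\infty$,*
$$
R^{-1}\#\{n_0\le n<n_0+R:h^n\in X\}\to\operatorname{vol}(X),
$$
*uniformly in $X$ and $n_0$, where $\operatorname{vol}$ is Haar probability measure.*

*Proof.* Suppose a sequence of sets $X_k$ violates uniformity. Discard the polynomials that vanish identically on $G_0$, and scale the others to have supremum norm $1$ there. Along a subsequence, the Boolean formula is fixed and the polynomials converge uniformly on $G_0$ to nonzero limits $f_s$. Let $X$ be the set defined by the limits.

For every $\varepsilon>0$, eventually $X_k$ agrees with $X$ outside $N_\varepsilon=\{\min_s|f_s|\le\varepsilon\}$. Also $\operatorname{vol}(N_\varepsilon)\to0$ as $\varepsilon\to0$. The sets $X$ and $N_\varepsilon$ have null boundaries. By unique ergodicity of the rotation, their visit frequencies converge to their measures uniformly in $n_0$. This is a contradiction. ∎

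**Lemma 3 (Persistence).** *For every $\varepsilon>0$ and $N$ there is $R_0(\varepsilon,N)$ with the following property. Let $I,I'$ be windows of $R\ge R_0$ rows. Suppose that $\ell$ wins at least $\varepsilon R$ rows of $I$, and that every row of $I'$ is won by a member of a family $\mathcal A$ of at most $N$ lines. If $\ell$ is visible throughout $I'$ and every member of $\mathcal A$ is visible throughout $I$, then $\ell\in\mathcal A$.*

*Proof.* Suppose $\ell\notin\mathcal A$. Let $Y$ be the set of $i$ such that $\ell(i)\in\mathbb Z$ and
$$
K(i,\ell(i))>K(i,\ell'(i))\quad\text{for all }\ell'\in\mathcal A\text{ with }\ell'(i)\in\mathbb Z.
$$
The line $\ell$ meets members of $\mathcal A$ in at most $N$ rows. The visibility assumptions therefore give $|Y\cap I|\ge\varepsilon R-N$ and $Y\cap I'=\varnothing$.

On a progression $i=r+dQn$, whether a line has integer values depends only on $r$. If a line $\ell'$ of slope $\rho'$ does, its score is
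$$
F\bigl(g^rw^{Q},\,g^{\ell'(r)}w^{\rho'Q}\bigr),\qquad w=h^n .
$$
Treat $g^{\ell(r)}$ and the $g^{\ell'(r)}$ as parameters. By Tarski–Seidenberg, membership in $Y$ becomes a condition $h^n\in X$, where the complexity of $X$ is bounded in terms of $F$, $\Sigma$ and $N$. Lemma 2 gives $|Y\cap I|-|Y\cap I'|=o(R)$ uniformly, which is a contradiction for large $R$. ∎

Now fix $t$ with bounded steps. Let $S\ge1$ be an integer bounding its steps and every $|\rho|$ with $\rho\in\Sigma$.

For $\rho\in\Sigma$, call a window *$\rho$-pure* if all its rows are correct and $t(i)-\rho i$ takes at most $C$ values on it. Its *lines* are the lines of slope $\rho$ that meet the graph of $t$ over the window. Since $t(i)-\rho i$ has steps at most $2S$, its oscillation on such a window is at most $2SC$.

**Lemma 4 (Pure pieces).** *There is a constant $C_1$ such that, for each $R$, every late window of $R$ correct rows splits into at most $C_1$ pure windows.*

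*Proof.* The graph over the window fits in a square of side $SR$. By Theorem 1, assign each row to one of $C$ covering lines. If rows $i$ and $i+1$ are assigned to nonparallel lines $\ell,\ell'$, then $|\ell(i)-\ell'(i)|\le2S$. For each pair of lines this happens at most $4S/\Delta+1$ times. Cut the window at these places. ∎

### A.3 Theorem 2(a): necessity

Suppose a head follows $t$. By reflection, assume $i-t(i)\to\infty$. Set
$$
R_1=R_0(1/C,C),\qquad H_1=2SC_1(C+R_1+1),\qquad N=QH_1+1 .
$$
Choose $R_2\ge R_0(1/N,N)$ with $(R_2-2)\Delta>2H_1$, and put $H=2SR_2+3H_1$. Call row $i$ *interior* if $H\le t(i)\le i-H$.

**Step 1: one slope in each window.** Let $J$ be a late window of $R_2$ interior rows. A line that meets the graph over $J$ stays within $2SR_2$ of it, and so is visible throughout $J$.

Split $J$ by Lemma 4. If two pieces each have at least $R_1$ rows, apply Lemma 3 to subwindows of $R_1$ rows. The two pieces share a line, so they have the same slope. Let $\rho$ be this common slope, or any element of $\Sigma$ if no piece is that long.

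The oscillation of $t(i)-\rho i$ is at most $2SC$ on a long piece, $2SR_1$ on a short piece, and $2S$ at a junction. Its oscillation on $J$ is therefore at most $H_1$.

**Step 2: no drift.** Let $U$ be a late interval of interior rows, possibly infinite, with at least $R_2$ rows. Let $J_0,J_1,\dots$ be its successive windows of $R_2$ rows, each shifted by one from the last. Consecutive windows have the same slope $\rho$ in Step 1, since $(R_2-2)\Delta>2H_1$.

Let $\mathcal A_k$ be the set of lines of slope $\rho$ that meet the graph over $J_k$. Their intercepts lie in $Q^{-1}\mathbb Z$ and differ by at most $H_1$, so $|\mathcal A_k|\le N$. Choose $\ell\in\mathcal A_0$ that wins at least $R_2/N$ rows of $J_0$.

Suppose $\ell\in\mathcal A_k$. Since $\mathcal A_k$ meets $\mathcal A_{k+1}$, every member of $\mathcal A_{k+1}$ is within $2H_1$ of $\ell$. Thus $\ell$ is visible on $J_{k+1}$. The members of $\mathcal A_{k+1}$ are within $3H_1$ of $t$ on $J_0$, so they are visible there. Lemma 3 gives $\ell\in\mathcal A_{k+1}$.

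By induction, $|t-\ell|\le H_1\le H$ throughout $U$. On an interval of fewer than $R_2$ rows, a constant line also satisfies $|t-\ell|\le H$.

**Step 3: a global line.** If all large rows are interior, Step 2 gives $t(i)=\rho i+O(1)$. Otherwise every maximal interval of interior rows is finite. Since $i-t(i)\to\infty$, each late such interval has $t\le H+S$ at both ends. Its line is at most $2H+S$ at both ends, hence throughout, and so $t\le3H+S$ on the interval. Thus $t$ is bounded, and we take $\rho=0$. In both cases $\rho$ is rational and lies in $[0,1]$.

**Step 4: the switching rule.** Let $E$ be the finite set of values that $t(i)-\rho i$ takes infinitely often. Each line $\rho i+c$ with $c\in E$ is visible on all large rows. For a bilinear head, extend $K$ to real arguments and set
$$
u_c(i)=K(i,\rho i+c)-M\,\mathbf 1[\rho i+c\notin\mathbb Z],\qquad M>2\sup|K| .
$$
The indicator is periodic, so $u_c$ is a trigonometric polynomial on $\mathbb Z$. Equation (1) holds at every large correct row with $t(i)-\rho i\in E$. Reflection preserves the form (1). ∎

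### A.4 Theorem 2(b): necessity

Suppose $\alpha_L\to1$ and $t(i)/i\to\beta$. By reflection, assume $\beta\le\frac12$. Put $f(i)=t(i)-\beta i$, so that $f(i)=o(i)$.

For each fixed $R$, the rows that begin a pure window of $R$ rows have density one. To see this, cut the rows into blocks of length $R'$. All blocks outside a set of density zero are entirely correct. By Lemma 4, each late correct block loses at most $C_1R$ starting rows. Now let $R'\to\infty$.

**Step 1: the slope is $\beta$.** Let $\Delta'$ be the distance from $\beta$ to $\Sigma\setminus\{\beta\}$. Take any $R\ge R_0(1/C,C)$ with $(R-1)\Delta'\ge2SC+1$. We claim that every late pure window of $R$ rows has slope $\beta$. Put $\eta=1/(20S)$.

Suppose there are $\rho$-pure windows $I$ with $\rho>\beta$, starting at arbitrarily large rows $L$. Let $T=[(1+\eta)L,(1+2\eta)L]$. Choose a line $\ell$ of $I$ that wins at least $R/C$ of its rows. Since
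$$
\ell(i)=\beta i+(\rho-\beta)(i-L)+o(L),
$$
this line is visible on $T$.

Suppose $I'\subset T$ is a $\rho'$-pure window of $R$ rows with $\rho'\le\beta$, starting at $L'$. On $I$, its lines have height
$$
\beta L+(\beta-\rho')(L'-L)+o(L).
$$
They are therefore visible on $I$. (When $\rho'=\beta=0$, they are nonnegative because they are constant.) Lemma 3 makes $\ell$ a line of $I'$, which is impossible because $\rho\ne\rho'$.

So every pure window of $R$ rows in $T$ has slope at least $\beta+\Delta'$. Hence $f(i+R-1)-f(i)\ge1$ for all but $o(L)$ rows $i\in T$, and these differences are bounded on the remaining rows. Their sum over $T$ is at least $\eta L-o(L)$. But the sum telescopes to $o(L)$, a contradiction.

For $\rho<\beta$, use $T=[(1-2\eta)L,(1-\eta)L]$ and windows $I'$ with $\rho'\ge\beta$. In both displayed formulas the two factors of the second term change sign, so visibility holds as before. Now $f(i+R-1)-f(i)\le-1$ for all but $o(L)$ rows of $T$, and the same contradiction follows.

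This proves the claim. In particular $\beta\in\Sigma$.

**Step 2: large intercepts are rare.** Put $\Lambda=1/\beta$ if $\beta>0$, and $\Lambda=2$ otherwise. A line $\beta i+c$ that wins some row is visible on all later rows. It is also visible on all rows $i\ge\Lambda|c|$.

Fix $\varepsilon>0$ and a large $R\ge R_0(\varepsilon,C)$. Suppose $\beta i+c$ wins at least $\varepsilon R$ rows of a late window $I$ of $R$ rows, starting at $L$. Then $c=o(L)$. If $|c|$ is large, there is a $\beta$-pure window $I'$ of $R$ rows inside $[\Lambda|c|,2\Lambda|c|]$, and it precedes $I$. Lemma 3 makes $\beta i+c$ a line of $I'$. Some $i'\in I'$ then has
$$
|f(i')|=|c|\ge i'/(2\Lambda).
$$
Since $f(i)=o(i)$, this bounds $|c|$ by a constant $c_\varepsilon$.

In each late pure window of $R$ rows, the lines with $|c|>c_\varepsilon$ thus win at most $C\varepsilon R$ rows. Averaging over windows, the set $\{i:|f(i)|>c_\varepsilon\}$ has upper density at most $C\varepsilon$.

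**Step 3: finitely many intercepts.** Let $E$ be the set of values that $f$ takes with positive upper density. The values of $f$ lie in $Q^{-1}\mathbb Z$, so Step 2 shows that $f(i)\in E$ on a set of density one.

Suppose $E$ contains $C+1$ values, each taken with upper density greater than some $\varepsilon>0$. For large $R$, choose a $\beta$-pure window $I'$ of $R$ rows on which all their lines are visible. Each of these lines wins at least $\varepsilon R$ rows of some window after $I'$. Lemma 3 makes all $C+1$ of them lines of $I'$, a contradiction.

So $|E|\le C$. For a bilinear head, Step 4 of App. A.3 now gives (1) on a set of density one. ∎

### A.5 Theorem 3 (Number of frequencies)

**Lower bound.** Take $D\not\equiv0$ from Lemma 1(b). On each residue class modulo $q$, the sequence $D(i,\lfloor pi/q\rfloor)$ is a trigonometric polynomial. It tends to zero along a set of density one, so its mean square is zero and it vanishes identically. Thus $D$ vanishes on the strip $0\le pi-qj<q$ in $\mathbb Z^2$.

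By the Vandermonde determinant, a combination of $n$ geometric sequences with $n$ consecutive zeros is identically zero. Choose $w\in\mathbb Z^2$ with $pw_1-qw_2=1$. For each $z\in\mathbb Z^2$, the sequence $k\mapsto D(z+kw)$ has at most $4m^2$ terms and has $q$ consecutive zeros. Since $D\not\equiv0$, we get $4m^2>q$.

Similarly, for each $j$, the sequence $D(\cdot,j)$ has at most $2m$ terms and at least $\lfloor q/p\rfloor$ consecutive zeros. Hence $2m\ge\lfloor q/p\rfloor+1>q/p$.

**Upper bound.** Put $n_2=\min(p,\lceil\sqrt q\rceil)$ and $n_1=\lceil q/n_2\rceil$. Both are at most $\mu+1$. The numbers
$$
\zeta_{ab}=e^{2\pi\iota(a/q+b/p)},\qquad 0\le a<n_1,\quad 0\le b<n_2,
$$
are distinct, and there are at least $q$ of them. So every function on $\{0,\dots,q-1\}$ can be interpolated by a combination of the sequences $\zeta_{ab}^{\,s}$, with coefficients that depend linearly on the function.

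Let
$$
A_0(s)=2+\cos\frac{2\pi\,(s-(q-1)/2)}{pq}.
$$
Its values on $\{0,\dots,q-1\}$ strictly exceed its values on the other residues modulo $pq$. For rational $\xi>0$, let $A_1$ interpolate $A_0(s)(e^{-\iota\xi s}-1)$ on $\{0,\dots,q-1\}$. Then $A=A_0+A_1$ has period $pq$, and it tends uniformly to $A_0$ as $\xi\to0$. Define
$$
K(i,j)=\operatorname{Re}\bigl(e^{\iota\xi s}A(s)\bigr),\qquad s=pi-qj .
$$

On any row, the target has $s=s_0\in[0,q)$ and score $A_0(s_0)$. Every other key has $s\ne s_0$ and $s\equiv s_0\pmod q$. There are two cases.

- If $s\equiv s_0\pmod{pq}$, its score is $A_0(s_0)\cos\xi(s-s_0)$. This is less than $A_0(s_0)$ because $\pi$ is irrational.
- Otherwise the residue of $s$ modulo $pq$ lies outside $[0,q)$. For small enough $\xi$, its score is at most $|A(s)|<A_0(s_0)$.

Every row is therefore correct.

Modulo $2\pi$, the term $e^{\iota\xi s}\zeta_{ab}^{\,s}$ has query frequency $p\xi+2\pi pa/q$ and key frequency $-q\xi-2\pi qb/p$. These terms need at most $n_1+n_2$ frequencies. The cosine in $A_0$ adds at most four, for a total of at most $2\mu+6$. ∎

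### A.6 Theorem 4 and Corollary 2 (Standard bases)

**The orbit closure.** Let $\xi=b^{-1/m}$, and let $r\ge1$ be least with $\xi^r\in\mathbb Q$. Then $r\mid m$. The polynomial $X^r-\xi^r$ is irreducible, because a monic rational factor of degree $r'$ has constant term of modulus $\xi^{r'}$. Since $\pi$ is transcendental, the numbers $1,\xi,\dots,\xi^{r-1},\pi$ are linearly independent over $\mathbb Q$.

Group the frequencies $\xi^k$ into classes according to $k\bmod r$. By Kronecker's theorem, $G$ is a product of circles, one for each class. In Lemma 1(b), choose the direction along one of these circles. We obtain $D\not\equiv0$ whose key frequencies $\nu$ lie in $\pm\Theta$, for a single class $\Theta$. The members of $\Theta$ are integer multiples of its least member $\nu_0$.

**Counting lines.** By App. A.4, $t(i)/i\to\rho=p/q$ in lowest terms. On a set of density one, $t(i)-\rho i$ lies in a finite set $E\subset q^{-1}\mathbb Z$, each of whose values has positive upper density. Since $qt(i)-pi$ runs through all residues modulo $q$, we have $|E|\ge q$.

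For $c\in E$, the trigonometric polynomial $i\mapsto D(i,\rho i+c)$ tends to zero along a set of positive upper density. Its frequencies $\omega+\rho\nu$ are algebraic, so their orbit closure is a connected torus. A nonzero trigonometric polynomial on a torus has a closed null zero set. Equidistribution therefore forces $D(i,\rho i+c)$ to vanish identically.

Distinct algebraic numbers are distinct modulo $2\pi$. Hence, for every $\sigma$,
$$
\sum_{\omega+\rho\nu=\sigma}a_{\omega\nu}e^{\iota\nu c}=0\qquad(c\in E). \tag{2}
$$
Choose $\sigma$ for which this sum has $n\ge1$ nonzero terms. Their values of $\nu$ are distinct, so $n\le2|\Theta|$.

By Lindemann's theorem, $z=e^{\iota\nu_0/q}$ is transcendental. The matrix of the system (2) has entries $z^{(\nu/\nu_0)(qc)}$. Each $n\times n$ minor is a Laurent polynomial in $z$ with integer coefficients. By the rearrangement inequality, exactly one permutation contributes its highest power, so the minor is nonzero. Since (2) has a nonzero solution, there are fewer than $n$ equations. Thus
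$$
q\le|E|<n\le2|\Theta|. \tag{3}
$$

**Part (a).** The rational number $b^{r/m}$ is an integer, and $b$ is its $(m/r)$-th power. So $r=m$ and $|\Theta|=1$. By (3), $q=|E|=1$.

**Part (b).** Here $\Theta\subset\{1,10,100,1000\}\,\nu_0$, so (3) gives $q\le7$. Suppose $0<\rho<1$. Then $q\ge2$ and $n\ge3$, so two of the terms in (2) have $|\nu|\ne|\nu'|$.

Their query frequencies satisfy $\omega-\omega'=-\rho(\nu-\nu')$, a nonzero rational multiple of $\nu_0$. Independence of the classes forces $\omega,\omega'\in\pm\Theta\cup\{0\}$. With $\mathcal U=\{9,11,99,101,999,1001\}$, it follows that
$$
\frac pq=\frac{|\omega-\omega'|}{|\nu-\nu'|}=10^s\,\frac{u'}{u},\qquad s\in\mathbb Z,\quad u\in\mathcal U,\quad u'\in\mathcal U\cup\{1,2\}.
$$
If $u'\in\{1,2\}$, then $u\mid q$, which contradicts $q\le7$.

Otherwise $u$ and $u'$ are both coprime to $10$. Since $p<q\le7$, we must have $s=0$, and $p,q$ are coprime to $10$. This leaves $\rho\in\{\frac13,\frac17,\frac37\}$. But $u'/u$ is within a factor $11/9$ of a power of ten, and none of these three numbers is. Hence $\rho\in\{0,1\}$. ∎

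**Corollary 2.** Let $t(i)=\lfloor\beta i\rfloor$. Suppose that for every $L$, some kernel $K_L$ is correct on all rows below $L$. Delete its terms that do not depend on $j$, and normalize the remaining coefficients. A subsequence converges to a kernel $K$ that depends on $j$ and satisfies $K(i,t(i))\ge K(i,j)$ for all $0\le j\le i$.

The limit points of $(g^i,g^{t(i)})$ then lie in $\Gamma$. Since $G$ is connected, the key derivative along one of its circles is not identically zero. This gives $D\not\equiv0$ with $D(i,t(i))\to0$.

If $\beta$ is rational, the argument from (2) onward gives a contradiction, with $E=\{0,-1/q,\dots,-(q-1)/q\}$.

If $\beta$ is irrational, apply App. A.1 with $t$ in place of $\tau$ and the zero set of this derivative in place of $Z$. The graph of $t$ would lie on $C$ lines with slopes in $\Sigma$ over arbitrarily long windows. Each such line meets the graph in $O(1)$ points, a contradiction. ∎
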